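# Geometric Convergence Analysis of Misspecified Variational Inference: A Sharp Curvature Threshold for Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When the posterior belongs to the variational exponential family, natural gradient descent (NGD) with step size $\eta$ contracts towards it at rate $|1-\eta|$. We determine what becomes of this result when the posterior lies outside the family. To each regular exponential family we attach a curvature $\gamma$, and we consider posteriors whose log-density is within uniform distance $\varepsilon$ of the family. NGD attains the optimal Evidence Lower Bound (ELBO) in the limit, for all such posteriors and all initializations, if and only if $\gamma\varepsilon\le1$. Below this threshold, every step size $\eta\le1/(1+\gamma\varepsilon)$ gives global linear convergence, with exact worst-case rate $1-\eta+\eta\gamma\varepsilon$. No projection is used, and the posterior need not be smooth or log-concave. We bound $\gamma$ by an absolute constant for arbitrary products of Gaussian, Gamma, Dirichlet, Poisson, categorical and Markov chain factors. For discrete tree-structured families, we determine $\gamma$ up to a constant factor from the shape of the tree.

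## 1 Introduction

Variational inference (VI) replaces the posterior
$$p(z\mid x)=\frac{p(x,z)}{p(x)}$$
by the member $q_\phi$ of a tractable family that is closest to it in Kullback–Leibler (KL) divergence. This amounts to minimizing the negative ELBO $L(\phi)$, which does not involve the unknown evidence $p(x)$. For exponential families, a standard method for this problem is natural gradient descent (Amari, 1998).

Bohara and Esposito (2025) studied the case in which the posterior is itself a member $q_{\phi^*}$ of the family. There $L$ is a Bregman divergence, and their Theorem 7 gives
$$\|\phi_k-\phi^*\|=|1-\eta|^k\|\phi_0-\phi^*\|.\tag{1}$$
They name the assumption on the posterior as a limitation and leave its removal open.

The assumption matters, because VI is normally used when it fails. Without it, the iterates no longer follow a straight line, the objective may have several stationary points, and one step can leave the parameter space. We show that a single geometric invariant of the family decides how much misspecification the global convergence in (1) can tolerate.

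### 1.1 Contributions

1. We introduce a curvature $\gamma$ and show that misspecification $\varepsilon$ confines the spectrum of the Jacobian of the natural gradient to $[1-\gamma\varepsilon,1+\gamma\varepsilon]$ (Theorems 1 and 2).
2. Our main result is that $\gamma\varepsilon=1$ is the exact threshold for global convergence in every regular minimal family. Below it we find the exact worst-case rate (Theorem 6).
3. We prove dimension-free curvature bounds for common variational families (Theorem 3). For trees we prove bounds that match up to a constant, and Markov chains of any length have $\gamma\le12$ (Theorem 4).
4. We give rates on sublevel sets that allow unbounded misspecification and varying step sizes (Theorem 5). On finite spaces, the iterates converge for every positive posterior (Theorem 7).

## 2 Related Work

### 2.1 Conjugate vs. Non-conjugate Guarantees

Wu and Gardner (2024) proved an $O(1/k)$ rate for stochastic NGD in conjugate models. The closest results for general exponential families are due to Guilmeau et al. (2026) and Le Fay et al. (2025). Both treat stochastic updates, and both assume relative strong convexity of the objective. Guilmeau et al. verify this under a linear recoverability condition. That condition makes the relative convexity and smoothness constants equal to one, which is the case $K\equiv0$ of Theorem 1 below. We find the optimal constants over a full neighborhood of the family and prove a converse.

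More is known for Gaussian families. Sun et al. (2025) analyze mean-field Gaussians with a projection onto a box, and their smoothness constant grows with the box and the dimension. Kumar et al. (2025) treat concave log-likelihoods. Lai and Chen (2026) obtain affine-invariant rates for smooth, strongly log-concave targets. Those hypotheses neither imply nor follow from ours, which allow general families and discrete, discontinuous or multimodal posteriors.

### 2.2 Non-convex Optimization and Information Geometry

NGD is mirror descent in the mean parameters (Raskutti and Mukherjee, 2015). It is also a damped form of the regression iteration of Salimans and Knowles (2013). Our one-step inequalities are localized versions of the relative smoothness arguments of Bauschke et al. (2017) and Lu et al. (2018).

The tensor behind $\gamma$ is the classical mixture embedding curvature (Amari, 1985), which we measure in $L^1$. Malagò and Pistone (2015) study natural gradient flows in the mixture geometry of discrete families. For finite spaces we use the convex-hull property of weighted least squares (Ben-Tal and Teboulle, 1990). For trees we use a standard martingale paraproduct estimate (see Garsia, 1973) and a twofold application of Doob's inequality, in the manner of Rota (1962).

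## 3 Preliminaries

We minimize the negative ELBO
$$L(\phi)=\mathbb E_\phi[\log q_\phi(z)-\log p(x,z)]\ \ge\ -\log p(x),$$
where $\mathbb E_\phi$ denotes expectation under $q_\phi$.

**Definition 1 (Exponential Family).** On a measure space $(Z,\nu)$, let
$$q_\phi(z)=h(z)\exp(\langle\phi,T(z)\rangle-A(\phi)),\qquad \phi\in\Omega=\{\phi\in\mathbb R^d:A(\phi)<\infty\},$$
with $h>0$. Write $\mu=\nabla A$ and $H=\nabla^2A$. Let $V$ be the span of the constants and the coordinates of $T$.

**Assumption 1.** The set $\Omega$ is nonempty and open, and $H\succ0$ on $\Omega$.

**Assumption 2.** We have $0<p(x)<\infty$, and $\ell(z)=\log(p(x,z)/h(z))$ is integrable under every $q_\phi$.

Assumption 1 says that the family is regular and minimal. Assumption 2 says that the posterior is proper and the ELBO is finite. Both hold throughout. Since $\Omega$ is open, $\ell$ times any polynomial in $T$ is integrable, and $L$ is real analytic.

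Write $\mathrm{KL}(\phi\|\phi')$ for $\mathrm{KL}(q_\phi\|q_{\phi'})$. Let $A^*$ be the convex conjugate of $A$, with Bregman divergence
$$D(m'\|m)=A^*(m')-A^*(m)-\langle\nabla A^*(m),m'-m\rangle.$$
We use three standard facts (Barndorff-Nielsen, 1978; Rockafellar, 1970).

- **(F1)** The map $\mu$ is a diffeomorphism of $\Omega$ onto the open convex set $\mathcal M=\operatorname{int}\operatorname{dom}A^*$, with inverse $\nabla A^*$. Moreover, $\mathrm{KL}(\phi\|\phi')=D(\mu(\phi)\|\mu(\phi'))$.
- **(F2)** For all $\theta\in\mathbb R^d$, $A(\theta)=\sup_{m\in\mathcal M}\{\langle\theta,m\rangle-A^*(m)\}$. Hence $\theta\in\Omega$ whenever $A^*-\langle\theta,\cdot\rangle$ is bounded below on $\mathcal M$.
- **(F3)** For fixed $\phi$, the sublevel sets of $\mathrm{KL}(\phi\|\cdot)$ are compact convex subsets of $\Omega$.

**Definition 2 (Misspecification).** Let $\varepsilon(p)=\inf_{u\in V}\|\ell-u\|_\infty$. For $0\le\varepsilon<\infty$, let $\mathcal P_\varepsilon$ be the set of posteriors with $\varepsilon(p)\le\varepsilon$.

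In particular, $\mathcal P_\varepsilon$ contains every posterior proportional to $q_\theta e^r$ with $\theta\in\Omega$ and $r$ measurable, $|r|\le\varepsilon$.

**Definition 3 (Natural Gradient Descent).** With $g(\phi)=H(\phi)^{-1}\nabla L(\phi)$, the NGD iterates are
$$\phi_{k+1}=\phi_k-\eta_kg(\phi_k).$$

## 4 Geometric Structure of the Misspecified ELBO

We first compute the natural gradient and its Jacobian for an arbitrary posterior. We then isolate the part of the Jacobian that depends only on the family.

### 4.1 Regression Representation

The least-squares projection onto $V$ under $q_\phi$ is
$$P_\phi u=\mathbb E_\phi u+\langle H^{-1}\operatorname{Cov}_\phi(T,u),\,T-\mu\rangle.$$
A *score* at $\phi$ is a function $f_v=\langle v,T-\mu(\phi)\rangle$. It is a *unit score* if $\mathbb E_\phi f_v^2=v^\top Hv=1$. Put $\bar L=L\circ\mu^{-1}$ and
$$R(\phi)=H^{-1}\operatorname{Cov}_\phi(T,\ell),\qquad K(\phi)=\mathbb E_\phi\big[(\ell-P_\phi\ell)(T-\mu)(T-\mu)^\top\big].$$

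**Theorem 1 (Natural gradient and its Jacobian).** For every $\phi\in\Omega$,
$$g(\phi)=\nabla\bar L(\mu(\phi))=\phi-R(\phi),$$
$$J(\phi):=\frac{\partial g}{\partial\phi}=I-H^{-1}K,\qquad \nabla^2\bar L(\mu(\phi))=H^{-1}(H-K)H^{-1}.$$
For every $u\in V$ and $v\in\mathbb R^d$,
$$v^\top Kv=\mathbb E_\phi\big[(\ell-u)\,(I-P_\phi)f_v^2\big].\tag{2}$$

*Proof.* We have $L(\phi)=A^*(\mu(\phi))-\mathbb E_\phi\ell$, so $\nabla L=H\phi-\operatorname{Cov}_\phi(T,\ell)$. This and the chain rule give the formulas for $g$.

Next, differentiate the identity $\operatorname{Cov}_\phi(T,\ell-\langle R(\phi),T\rangle)=0$ in the direction $v$. The centered second argument is $\ell-P_\phi\ell$, so
$$\mathbb E_\phi[(T-\mu)(\ell-P_\phi\ell)f_v]-H\,\partial_vR=0.$$
Thus $\partial_vR=H^{-1}Kv$, and $\nabla^2\bar L=JH^{-1}$. Finally, $v^\top Kv=\mathbb E_\phi[f_v^2(I-P_\phi)(\ell-u)]$, and the symmetry of $P_\phi$ gives (2). ∎

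If the posterior is $q_{\phi^*}$, then $R\equiv\phi^*$ and we recover (1). In general, $J(\phi)$ is self-adjoint for the inner product defined by $H(\phi)$, so its eigenvalues are real.

### 4.2 Curvature of the Family

Identity (2) pairs the model error with a function that does not involve the posterior.

**Definition 4 (Curvature).** For $s\in\{1,2\}$, let
$$\gamma_s=\sup\big\{\|(I-P_\phi)f^2\|_{L^s(q_\phi)}:\ \phi\in\Omega,\ f\text{ a unit score at }\phi\big\}.$$
The *curvature* of the family is $\gamma=\gamma_1\le\gamma_2$.

To interpret this, move along a straight line in $\mathcal M$ with score $f$. Then $\ddot q/q$ is orthogonal to $V$ and differs from $f^2$ by an element of $V$, so $\ddot q=q\,(I-P_\phi)f^2$. Hence $\gamma$ is the largest $L^1$ acceleration of the density at unit Fisher speed.

**Example (Two Bernoulli variables).** A unit score is a sum $f_1+f_2$ of independent centered terms, and $(I-P_\phi)f^2=2f_1f_2$. Its $L^1$ norm is at most $2\|f_1\|_2\|f_2\|_2\le1$, with equality for fair coins and equal variances. So $\gamma=1$.

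**Example (Gaussians with fixed covariance).** A unit score is a standard normal variable $\xi$, and $(I-P_\phi)\xi^2=\xi^2-1$. In every dimension, the curvature is therefore
$$\gamma_0:=\mathbb E|\xi^2-1|=\sqrt{8/(\pi e)}.$$

## 5 Spectral Analysis and Two-sided Bounds

We now turn curvature into two-sided control of the objective, and then estimate it for specific families.

### 5.1 Spectral Envelopes

**Definition 5 (Envelope).** Let $U$ be a connected component of $\{\phi\in\Omega:L(\phi)<c\}$. We allow $c=\infty$, which gives $U=\Omega$. A bounded interval $[\alpha,\beta]$ with $\beta>0$ is an *envelope on $U$* if it contains the spectrum of $J(\phi)$ for all $\phi\in U$.

**Theorem 2 (Two-sided bounds).**

1. If $[\alpha,\beta]$ is an envelope on $U$ and the segment $[m,m']$ lies in $\mu(U)$, then
$$\alpha D(m'\|m)\le\bar L(m')-\bar L(m)-\langle\nabla\bar L(m),m'-m\rangle\le\beta D(m'\|m).\tag{3}$$
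2. If $p\in\mathcal P_\varepsilon$ and $\gamma\varepsilon<\infty$, then $[1-\gamma\varepsilon,1+\gamma\varepsilon]$ is an envelope on $\Omega$.
3. If $\sigma=\sup_{\phi\in U}\|\ell-P_\phi\ell\|_{L^2(q_\phi)}$ and $\gamma_2\sigma<\infty$, then $[1-\gamma_2\sigma,1+\gamma_2\sigma]$ is an envelope on $U$.

Here and below, $\infty\cdot0=0$.

*Proof.* Since $\nabla^2A^*=H^{-1}$, Theorem 1 gives $\alpha\nabla^2A^*\preceq\nabla^2\bar L\preceq\beta\nabla^2A^*$ on $\mu(U)$. Integrating twice along the segment proves (3). Parts 2 and 3 follow from Hölder's inequality in (2), taking the infimum over $u$ in the first case and $u=P_\phi\ell$ in the second. ∎

Part 3 allows an unbounded model error. An envelope also exists, for any posterior, whenever $U$ has compact closure in $\Omega$.

### 5.2 Dimension-free Curvature Bounds

The supremum defining $\gamma$ includes parameters at which $H$ is arbitrarily ill-conditioned. It is nevertheless bounded for common families.

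**Theorem 3 (Standard families).** The following bounds hold in every dimension.

| Family | Bound |
|---|---|
| Categorical | $\gamma_2=0$ |
| Poisson | $\gamma_2=\sqrt2$ |
| Gaussian, with full, diagonal or sparse precision | $\gamma_2\le\sqrt{14}$ |
| $T(z)=z$, with $h$ log-concave and $\nu$ Lebesgue measure | $\gamma\le4$ |
| Gamma, with free shape and rate | $\gamma\le16$ |
| Beta and Dirichlet | $\gamma\le384$ |

A product of finitely many families satisfies $\gamma_s\le\sqrt2+\max_i\gamma_s^{(i)}$. Every family on a finite set has $\gamma<\infty$.

*Proof sketch.* The first four rows follow from moment bounds. Gamma and Dirichlet scores have unbounded skewness, but only in directions that describe rare events, and a bounded function correlates weakly with those directions. Appendix A.1 gives the full proof.

### 5.3 Chains and Trees

Let $G$ be a tree with at least three vertices, each carrying a finite alphabet of size at least two. Its *tree family* consists of all positive distributions that are Markov with respect to $G$. Let $G^\circ$ be the tree that remains after deleting the leaves of $G$. Let $b$ be the number of leaves of $G^\circ$, with $b=1$ if $G^\circ$ is a single vertex.

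**Theorem 4 (Curvature of trees).** For all alphabet sizes,
$$\frac{\sqrt b}{11}\le\gamma\le4+8\sqrt{\max\{1,b-1\}}.$$
In particular, Markov chains of any length have $\gamma\le12$.

*Proof sketch.* We write $(I-P_\phi)f^2$ as a martingale transform and control its coefficients by a maximal inequality along paths. For the lower bound, a rare event at the root is imitated independently on each of $b$ branches. Appendix A.2 gives the full proof.

## 6 Convergence of Natural Gradient Descent

We now apply these bounds to NGD. All proofs for this section are in Appendix B.

### 6.1 Rates under an Envelope

The first step is to show that no projection is needed.

**Lemma 1 (Invariance and descent).** Let $[\alpha,\beta]$ be an envelope on $U$, let $\phi\in U$, and let $0<\eta\le1/\beta$. Then $\phi^+=\phi-\eta g(\phi)$ lies in $U$, and
$$L(\phi^+)\le L(\phi)-\eta^{-1}\mathrm{KL}(\phi\|\phi^+).$$

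**Theorem 5 (Constant and diminishing steps).** Let $[\alpha,\beta]$ be an envelope on $U$, let $\phi_0\in U$, and let $0<\eta_k\le1/\beta$. Put $S_k=\sum_{i<k}\eta_i$ and $\Pi_k=\prod_{i<k}(1-\alpha\eta_i)$. For $k\ge1$:

1. We have $\min_{i<k}\eta_i^{-2}\,\mathrm{KL}(\phi_i\|\phi_{i+1})\le(L(\phi_0)-\inf L)/S_k$.
2. If $\alpha\ge0$, then $L(\phi_k)-L(\phi')\le\mathrm{KL}(\phi'\|\phi_0)/S_k$ for every $\phi'\in U$.
3. If $\alpha>0$, then $L$ has exactly one stationary point $\phi^*$ in $U$. It minimizes $L$ on $U$, and
$$\mathrm{KL}(\phi^*\|\phi_k)\le\Pi_k\,\mathrm{KL}(\phi^*\|\phi_0),$$
$$\|\phi_k-\phi^*\|\le C\,\Pi_k\|\phi_0-\phi^*\|,\qquad L(\phi_k)-L(\phi^*)\le C\,\Pi_k^2.$$

The constant $C$ depends only on the family, the posterior, $\phi^*$, the envelope and an upper bound for $\mathrm{KL}(\phi^*\|\phi_0)$.

### 6.2 The Sharp Threshold

Our main theorem shows that the envelope of Theorem 2(2) gives the correct threshold and the correct rate in each individual family.

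**Theorem 6 (Sharp threshold and exact rate).** Fix a family satisfying Assumption 1. Let $0\le\varepsilon<\infty$ and $\rho=\gamma\varepsilon$.

1. **Below the threshold.** Let $\rho<1$, let $0<\eta\le1/(1+\rho)$ be a constant step size, and put
$$\lambda=1-\eta+\eta\rho.$$
For every $p\in\mathcal P_\varepsilon$, the objective has a unique global minimizer $\phi^*$. From every $\phi_0\in\Omega$, NGD remains in $\Omega$ and satisfies
$$\mathrm{KL}(\phi^*\|\phi_k)\le\lambda^k\,\mathrm{KL}(\phi^*\|\phi_0),\qquad\|\phi_k-\phi^*\|\le C\lambda^k\|\phi_0-\phi^*\|,$$
with $C$ as in Theorem 5.
2. **Exactness of the rate.** In the setting of part 1, let $0\le\lambda'<\lambda$. For some $p\in\mathcal P_\varepsilon$, no bound $\|\phi_k-\phi^*\|\le C(\lambda')^k\|\phi_0-\phi^*\|$ holds for all $k$ and all $\phi_0$ near $\phi^*$.
3. **At the threshold.** If $\rho=1$ and $0<\eta\le1/2$, then for all $p\in\mathcal P_\varepsilon$ and $\phi_0,\phi'\in\Omega$,
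$$L(\phi_k)-L(\phi')\le\frac{\mathrm{KL}(\phi'\|\phi_0)}{\eta k}.$$
In particular, $L(\phi_k)\to\inf L$.
4. **Above the threshold.** If $1<\rho\le\infty$, then some $p\in\mathcal P_\varepsilon$ has a stationary point that is not a global minimizer. NGD started there never moves, whatever the step sizes.

Combining Theorems 2–5 gives the following two consequences.

**Corollary 1 (Diminishing steps).** Let $\rho<1$, $p\in\mathcal P_\varepsilon$ and $\eta_k=a/(k+1)$, where $0<a\le1/(1+\rho)$. Then
$$\|\phi_k-\phi^*\|=O(k^{-a(1-\rho)}),\qquad L(\phi_k)-L(\phi^*)=O(k^{-2a(1-\rho)}).$$

**Corollary 2 (Dimension-free convergence).** There is an absolute constant $\varepsilon_0>0$ with the following property. Take any finite product of Markov chain families and families from the table in Theorem 3. For every $p\in\mathcal P_{\varepsilon_0}$ and every initialization, NGD with $\eta=2/3$ satisfies
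$$\mathrm{KL}(\phi^*\|\phi_k)\le(2/3)^k\,\mathrm{KL}(\phi^*\|\phi_0).$$

Indeed, these products have $\gamma\le386$, so $\varepsilon_0=1/772$ gives the envelope $[1/2,3/2]$. No such constant exists for all trees, since Theorems 4 and 6 show that their threshold is $\Theta(b^{-1/2})$.

### 6.3 Arbitrary Posteriors on Finite Spaces

On a finite space, both $\gamma$ and $\varepsilon(p)$ are finite. The iterates then converge even above the threshold, with a step size that does not depend on the initialization.

**Theorem 7 (Convergence of the iterates).** Let $Z$ be finite, let the posterior be positive, and let $0<\eta<1/(1+\gamma\varepsilon(p))$. From every $\phi_0$, NGD converges to a stationary point. For almost every $\ell\in\mathbb R^Z$, the convergence is geometric from every $\phi_0$, and the limit is a strict local minimizer for almost every $\phi_0$.

## 7 Worked Examples

### 7.1 Bernoulli and Gaussian Thresholds

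For two independent spins $z_1,z_2\in\{\pm1\}$, the threshold is $\varepsilon=1$. It is attained by $\ell=\varepsilon z_1z_2$, whose stationarity equations are $m_1=\tanh(\varepsilon m_2)$ and $m_2=\tanh(\varepsilon m_1)$. This is the classical mean-field symmetry breaking.

For the family $\mathcal N(m,\Sigma)$ with $\Sigma$ fixed, consider a posterior proportional to $\mathcal N(z\mid\theta,\Sigma)\,w(z)$ with $w$ measurable. Theorem 6 gives global linear convergence whenever
$$\sup w/\inf w<e^{2/\gamma_0}=e^{\sqrt{\pi e/2}}\approx7.9.$$
This constant is optimal in every dimension.

### 7.2 Why Damping Is Necessary

In (1), the step $\eta=1$ is the best choice. It can fail under arbitrarily small misspecification. Take the univariate Gaussian family, start at $\mathcal N(0,1/\tau)$, and let
$$\ell(z)=-z^2/2+\varepsilon\operatorname{sign}(\tau z^2-1).$$
The regression coefficient of the last term on $\tau z^2-1$ is $\varepsilon\gamma_0/2$. After one step, the precision is therefore
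$$\eta+\tau(1-\eta-\eta\gamma_0\varepsilon).$$
If $\eta>1/(1+\gamma_0\varepsilon)$, this is negative for large $\tau$. So the step restriction in Theorem 6 is necessary in general, up to the constant multiplying $\varepsilon$.

## 8 Conclusion

The global convergence of NGD survives misspecification up to the exact radius $1/\gamma$. This radius is bounded below independently of dimension for common mean-field and chain families, and it shrinks with branching for trees.

The analysis concerns exact natural gradients and does not treat Euclidean gradient descent. The threshold is a worst-case statement, so a particular posterior beyond it may still be easy, and the stationary point in Theorem 6(4) may be a saddle. The numerical constants in Theorems 3 and 4 have not been optimized.

## Appendix A: Detailed Proofs for Section 5

We fix $\phi$ and drop it from the notation. Unless stated otherwise, $f$ is a unit score.

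### A.1 Proof of Theorem 3

**Categorical and Poisson.** For a categorical family, $V$ contains every function, so $\gamma_2=0$. For a Poisson variable of mean $a$,
$$(I-P)f^2=\big((z-a)^2-z\big)/a.$$
This is a multiple of the second Charlier polynomial and has $L^2$ norm $\sqrt2$.

**Gaussian.** A score is a centered polynomial of degree at most two. After diagonalization,
$$f=\sum_i\big(b_i\xi_i+\lambda_i(\xi_i^2-1)\big),\qquad\sum_i(b_i^2+2\lambda_i^2)=1,$$
with independent standard normal $\xi_i$. Its fourth cumulant is
$$48\sum_i\lambda_i^2(\lambda_i^2+b_i^2)\le12\sum_i(b_i^2+2\lambda_i^2)^2\le12.$$
Hence $\mathbb Ef^4\le15$, and $\|(I-P)f^2\|_2^2\le\operatorname{Var}(f^2)\le14$.

**Products.** Write $f=\sum_if_i$ as a sum of independent scores of the factors, and let $P_i$ be the projection for factor $i$. Both $(I-P_i)f_i^2$ and $f_if_j$, for $i\ne j$, are orthogonal to $V$. Therefore
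$$(I-P)f^2=\sum_i(I-P_i)f_i^2+2\sum_{i<j}f_if_j.$$
The first term has $L^s$ norm at most $\sum_i\gamma_s^{(i)}\mathbb Ef_i^2\le\max_i\gamma_s^{(i)}$. The second has squared $L^2$ norm $4\sum_{i<j}\mathbb Ef_i^2\,\mathbb Ef_j^2\le2$.

**Finite spaces.** Let $X$ be the matrix with rows $(1,T(z)^\top)$. For each set $B$ of $d+1$ points with $\det X_B\ne0$, let $I_Br\in V$ interpolate $r$ on $B$. Cramer's rule and the Cauchy–Binet formula, applied to the normal equations, give
$$Pr=\sum_Bw_B\,I_Br,\qquad w_B\propto(\det X_B)^2\prod_{z\in B}q_\phi(z),\qquad\sum_Bw_B=1\tag{4}$$
(see Ben-Tal and Teboulle, 1990). Here $\nu$ is counting measure. Thus $\|Pr\|_\infty\le\chi\|r\|_\infty$, where $\chi=\max_B\|I_B\|_{\infty\to\infty}$ does not depend on $\phi$. By duality,
$$\|(I-P)f^2\|_1=\sup_{|r|\le1}\mathbb E[f^2(r-Pr)].\tag{5}$$
It follows that $\gamma\le1+\chi$.

**A reduction for the remaining families.** Identity (5) holds in any family. For $|r|\le1$, put $u=Pr-\mathbb Er$. Then $u$ is a score with
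$$\mathbb Eu^2\le1,\qquad|\operatorname{Cov}(u,e)|=|\operatorname{Cov}(r,e)|\le2\,\mathbb E|e|\quad\text{for all }e\in V.\tag{6}$$
By (5), $\gamma\le2+\sup|\mathbb E[uf^2]|$, where the supremum runs over $\phi$, $f$ and all such $u$.

**Log-concave families.** Every nonzero score has a log-concave law. A centered log-concave variable $X$ satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015). By Banach's theorem, a symmetric trilinear form on a Euclidean space attains its norm on the diagonal. Hence $|\mathbb E[uf^2]|\le2$ and $\gamma\le4$.

**Polygamma estimates.** Let $\psi$ be the digamma function, and let $\omega(t)=(1-e^{-t})^{-1}-t^{-1}$. This is the mean of the density proportional to $e^{ty}$ on $[0,1]$, so it increases from $1/2$ to $1$ on $(0,\infty)$. Put
$$c_n(a)=\int_0^\infty t^{n-1}e^{-t}\omega(t/a)\,dt=a^n\int_0^\infty t^{n-1}e^{-at}\omega(t)\,dt.$$
Each $c_n$ is nonincreasing and takes values in $[(n-1)!/2,(n-1)!]$. The formula $\psi'(a)=\int_0^\infty te^{-at}(1-e^{-t})^{-1}dt$ gives
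$$a^2\psi'(a)=a+c_2(a),\qquad-a^3\psi''(a)=a+c_3(a).$$
In particular, $\psi'(a)\le-a\psi''(a)$. Also $ac_3'(a)=3c_3(a)-c_4(a)\ge-3$. For $0<w\le1$, it follows that
$$0\le c_3(wa)-c_3(a)\le\min\{1,3\log(1/w)\}\le4(1-w).\tag{7}$$

**Gamma.** By scaling, take shape $a$ and rate $1$. Up to additive constants, write
$$f=v_1(a\log z-z)-v_2z,\qquad u=y_1(a\log z-z)-y_2z.$$
The log-partition function at shape $a$ and rate $\tau$ is $\log\Gamma(a)-a\log\tau$. Its second and third derivatives give
$$\mathbb Ef^2=c_2(a)v_1^2+av_2^2,$$
$$-\mathbb E[uf^2]=c_3(a)y_1v_1^2+ay_1v_2^2+2av_1v_2y_2+2ay_2v_2^2.$$
The first identity, applied to $f$ and $u$, gives $|v_1|,|y_1|\le\sqrt2$ and $av_2^2,ay_2^2\le1$. Since $\operatorname{Cov}(u,z)=-ay_2$, (6) gives $|y_2|\le2$. Thus $|\mathbb E[uf^2]|\le7\sqrt2+4<14$, and $\gamma\le16$.

**Dirichlet.** Let the parameters be $a_1\ge a_2\ge\cdots\ge a_n$. Put $a_0=\sum_ia_i$, $w_i=a_i/a_0$ and $s=1-w_1$. Up to additive constants, write
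$$f=\sum_ia_iv_i\log z_i,\qquad u=\sum_ia_iy_i\log z_i.$$
Let $\bar v=\sum_iw_iv_i$, define $\bar y$ likewise, and put
$$Q(v,y)=\sum_ia_i(v_i-\bar v)(y_i-\bar y)=a_0\sum_{i<j}w_iw_j(v_i-v_j)(y_i-y_j).$$
The log-partition function is $\sum_i\log\Gamma(a_i)-\log\Gamma(a_0)$. By the monotonicity of $c_2$ and Jensen's inequality,
$$1=\mathbb Ef^2=Q(v,v)+\sum_ic_2(a_i)v_i^2-c_2(a_0)\bar v^2\ \ge\ Q(v,v)+\tfrac12\sum_i(1-w_i)v_i^2.$$
Since $w_i\le1/2$ for $i\ge2$, we obtain
$$Q(v,v)\le1,\qquad sv_1^2\le2,\qquad\sum_{i\ge2}v_i^2\le4.\tag{8}$$
The same bounds hold for $y$.

We next bound $y_1$. Put $\Delta=\mathbb E|\log z_1|=\psi(a_0)-\psi(a_1)$. We have
$$\operatorname{Cov}(u,\log z_1)=a_1y_1\big(\psi'(a_1)-\psi'(a_0)\big)-\psi'(a_0)\sum_{i\ge2}a_iy_i.$$
By (6), the left side is at most $2\Delta$ in modulus. The last term is at most $2\psi'(a_0)(a_0-a_1)\le2\Delta$ in modulus. Integrating $\psi'(a)\le-a\psi''(a)$ over $[a_1,a_0]$ gives $\Delta\le a_0(\psi'(a_1)-\psi'(a_0))$. Hence $|y_1|\le4/w_1$. Using this bound when $w_1\ge3/4$ and (8) otherwise, we get $\|y\|_\infty\le6$.

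The third derivative of the log-partition function is given by
$$-\mathbb E[uf^2]=\sum_ia_iy_i(v_i-\bar v)^2+2\bar v\,Q(v,y)+\sum_{i\ge2}c_3(a_i)y_iv_i^2+E,$$
where $E=c_3(a_1)y_1v_1^2-c_3(a_0)\bar y\bar v^2$. In modulus, the first term is at most $6$ and the third is at most $48$.

For the second term, use the pairwise form of $Q$. In the summand $i<j$ we have $j\ge2$, so $|\bar v|\le2+|v_j-\bar v|$. Also $|y_i-y_j|\le12$. Cauchy–Schwarz then gives
$$|\bar v\,Q(v,y)|\le2\sqrt{Q(v,v)Q(y,y)}+12\,Q(v,v)\le14.$$

Finally,
$$E=\big(c_3(a_1)-c_3(a_0)\big)y_1v_1^2+c_3(a_0)(y_1-\bar y)v_1^2+c_3(a_0)\bar y(v_1^2-\bar v^2).$$
Here $|y_1-\bar y|\le12s$, and (8) gives
$$|v_1^2-\bar v^2|\le s(|v_1|+2)(2|v_1|+2)\le8+6\sqrt2<17.$$
By (7) and (8), $|E|\le48+48+204=300$. In total, $|\mathbb E[uf^2]|\le6+28+48+300=382$, so $\gamma\le384$. ∎

### A.2 Proof of Theorem 4

**A formula for the residual.** Root $G$ at a vertex of $G^\circ$. Number the vertices $1,\dots,n$ so that the parent $\pi(j)$ precedes $j$. Let $\mathcal F_j=\sigma(z_1,\dots,z_j)$.

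The space $V$ consists of sums of functions of single edges. Let $V_1$ be the centered functions of $z_1$. For $j\ge2$, let $V_j$ be the functions of $(z_{\pi(j)},z_j)$ with zero conditional mean given $z_{\pi(j)}$. An edge function is an element of some $V_j$ plus a function of the parent. By induction, $V=\mathbb R+\sum_jV_j$. By the Markov property, the elements of $V_j$ are martingale differences at time $j$.

Write $f=\sum_jf_j$ with $f_j\in V_j$, and set
$$w_j=\mathbb E[f\mid\mathcal F_{j-1}]-\mathbb E[f\mid z_{\pi(j)}].$$
We claim that
$$(I-P)f^2=2\sum_{j\ge2}w_jf_j.\tag{9}$$
The difference between $f^2$ and the right side is $\sum_jf_j^2+2\sum_{j\ge2}\mathbb E[f\mid z_{\pi(j)}]f_j$, which lies in $V$.

It remains to show that each $w_jf_j$ is orthogonal to $V$. It is a martingale difference at time $j$, so it is orthogonal to the constants and to $V_i$ for $i\ne j$. For $e\in V_j$, the variable $\mathbb E[f_je\mid\mathcal F_{j-1}]$ depends only on $z_{\pi(j)}$, while $\mathbb E[w_j\mid z_{\pi(j)}]=0$. Hence $\mathbb E[w_jf_je]=0$, which proves (9).

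**Upper bound.** Let $|r|\le1$, and let $r_j=\mathbb E[r\mid\mathcal F_j]-\mathbb E[r\mid\mathcal F_{j-1}]$. Put $W_1=0$ and $W_j=\max_{2\le i\le j}w_i^2$, which is $\mathcal F_{j-1}$-measurable. Since $\sum_j\mathbb Ef_j^2=1$, Cauchy–Schwarz gives
$$\Big(\mathbb E\Big[r\sum_{j\ge2}w_jf_j\Big]\Big)^2=\Big(\sum_{j\ge2}\mathbb E[w_jr_jf_j]\Big)^2\le\sum_{j\ge2}\mathbb E[W_jr_j^2]=\sum_{i\ge2}\mathbb E\Big[(W_i-W_{i-1})\sum_{j\ge i}r_j^2\Big].$$
We have $\mathbb E[\sum_{j\ge i}r_j^2\mid\mathcal F_{i-1}]=\operatorname{Var}(r\mid\mathcal F_{i-1})\le1$, so the right side is at most $\mathbb EW_n$. By (9),
$$\|(I-P)f^2\|_1\le2\,\big\|\max_j|w_j|\big\|_2.\tag{10}$$

Doob's inequality gives $\|\max_j|\mathbb E[f\mid\mathcal F_j]|\|_2\le2$. For the other part of $w_j$, consider a path in $G$ with variables $y_1,\dots,y_t$. These form a Markov chain. Put $F=\max_i|\mathbb E[f\mid y_1,\dots,y_i]|$. Then
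$$|\mathbb E[f\mid y_i]|=\big|\mathbb E\big[\mathbb E[f\mid y_1,\dots,y_i]\,\big|\,y_i,\dots,y_t\big]\big|\le\mathbb E[F\mid y_i,\dots,y_t].$$
Applying Doob's inequality once in each direction gives $\|\max_i|\mathbb E[f\mid y_i]|\|_2\le4$.

All parents lie in $G^\circ$. This tree is covered by $N=\max\{1,b-1\}$ paths, obtained by joining one leaf to each of the others. Summing the squared maxima over these paths gives $\|\max_j|w_j|\|_2\le2+4\sqrt N$. The upper bound now follows from (10).

**Lower bound.** It suffices to use binary variables. For a larger alphabet, split it into two blocks and choose a symbol uniformly in the block selected by the bit.

Suppose $b\le2$. Take all variables to be independent fair signs, and let $\xi,\xi'$ be those at two nonadjacent vertices. For $f=(\xi+\xi')/\sqrt2$ we have $(I-P)f^2=\xi\xi'$, so $\gamma\ge1$.

Suppose $b\ge3$. The non-leaf vertices of $G^\circ$ form a nonempty subtree, and we place the root in it. Consider the following Markov distribution.

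- All vertices of this subtree copy the root bit $Y$, where $\Pr(Y=1)=1/b$.
- The leaves of $G^\circ$ carry bits $X_1,\dots,X_b$. If $Y=1$, they all equal $1$. If $Y=0$, they are independent Bernoulli$(1/b)$.
- The leaves of $G$ carry fair signs, independent of each other and of everything else.

Let $\xi_i$ be the sign at a leaf of $G$ adjacent to the vertex of $X_i$. The score
$$f=\sqrt b\,(Y-\mathbb EY)+\sum_iX_i\xi_i$$
has $\mathbb Ef^2=3-2/b\le3$. The right side of (9) equals
$$2\sqrt b\sum_i\big(Y-\mathbb E[Y\mid X_i]\big)X_i\xi_i+2\sum_{i<j}X_iX_j\xi_i\xi_j.$$
Under $\xi\mapsto-\xi$, the first term is odd and the second is even. So the $L^1$ norm of the sum is at least that of the first term.

The event $\{Y=0,\ \sum_iX_i=1\}$ has probability $(1-1/b)^b\ge8/27$. On it, the first term has modulus at least $\sqrt b$, because $\Pr(Y=1\mid X_i=1)=b/(2b-1)\ge1/2$. The $L^1$ norm is therefore at least $8\sqrt b/27$.

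Finally, perturb the degenerate transition probabilities so that they are positive, leaving the signs unchanged. The resulting distribution belongs to the family, and (9) has the same form. All the quantities above converge as the perturbation vanishes. Thus $\gamma\ge8\sqrt b/81>\sqrt b/11$. ∎

## Appendix B: Detailed Proofs for Section 6

### B.1 Proof of Lemma 1

Let $m=\mu(\phi)$, and define on $\mathcal M$ the convex function
$$M(m')=L(\phi)+\langle g(\phi),m'-m\rangle+\eta^{-1}D(m'\|m).$$
Its sublevel set $B=\{M\le L(\phi)\}$ is convex and contains $m$.

We claim that $B\subset\mu(U)$. Otherwise, some segment in $B$ starting at $m$ has a first point $m''$ outside $\mu(U)$, and there $\bar L(m'')=c$. But (3) and continuity give $\bar L(m'')\le M(m'')\le L(\phi)<c$, a contradiction.

By (3), $M\ge\bar L\ge-\log p(x)$ on $B$. Hence $M$ is bounded below on $\mathcal M$. Since $\eta M=A^*-\langle\phi^+,\cdot\rangle+\text{const}$, (F2) shows that $\phi^+\in\Omega$. With $m^+=\mu(\phi^+)$, the same expression gives
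$$M(m')=M(m^+)+\eta^{-1}D(m'\|m^+).\tag{11}$$
So $m^+\in B\subset\mu(U)$. Taking $m'=m$ in (11) yields
$$L(\phi^+)\le M(m^+)=L(\phi)-\eta^{-1}\mathrm{KL}(\phi\|\phi^+).\qquad∎$$

### B.2 Proof of Theorem 5

Part 1 follows by summing the inequality of Lemma 1.

**Convexity of $\mu(U)$.** Let $\alpha\ge0$. Consider the pairs in $\mu(U)\times\mu(U)$ whose connecting segment lies in $\mu(U)$. They form a nonempty open set. On each such segment $\bar L$ is convex, so it is bounded by its larger endpoint value. This bound passes to limits, so the set is also relatively closed. By connectedness, $\mu(U)$ is convex.

**Part 2.** Let $\phi'\in U$, and let $M$ be the function of Appendix B.1 at $\phi_k$. The lower bound in (3) gives
$$M(\mu(\phi'))\le L(\phi')+(\eta_k^{-1}-\alpha)\,\mathrm{KL}(\phi'\|\phi_k).$$
Combining this with (11) and $L(\phi_{k+1})\le M(m^+)$, we get
$$\eta_k\big(L(\phi_{k+1})-L(\phi')\big)+\mathrm{KL}(\phi'\|\phi_{k+1})\le(1-\alpha\eta_k)\,\mathrm{KL}(\phi'\|\phi_k).\tag{12}$$
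Summing (12) and using the monotonicity of $L(\phi_k)$ proves part 2.

**Existence of the minimizer.** Let $\alpha>0$ and $m_0=\mu(\phi_0)$. Given $m'\in\mu(U)$, let $m''$ minimize $\bar L$ on $[m_0,m']$. Then $\langle\nabla\bar L(m''),m_0-m''\rangle\ge0$, so (3) gives
$$\alpha D(m_0\|m'')\le\bar L(m_0)-\bar L(m'')\le L(\phi_0)+\log p(x).$$
Hence $\inf_UL$ equals the infimum of $L$ over
$$\{\phi\in U:L(\phi)\le L(\phi_0)\}\ \cap\ \{\phi:\alpha\,\mathrm{KL}(\phi_0\|\phi)\le L(\phi_0)+\log p(x)\}.$$
The first set is closed in $\Omega$, and the second is compact by (F3). So a minimizer $\phi^*\in U$ exists. Since $\bar L$ is strictly convex on $\mu(U)$, it is the only stationary point in $U$. Taking $\phi'=\phi^*$ in (12) gives the KL bound.

**Parameter and function-value bounds.** Let $\delta_k=\phi_k-\phi^*$ and $\|\delta\|_*^2=\delta^\top H(\phi^*)\delta$. By the KL bound and (F3), the iterates remain in a compact convex subset of $\Omega$ containing $\phi^*$. Taylor's theorem on that set gives
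$$\|g(\phi_k)-J(\phi^*)\delta_k\|_*\le C_1\|\delta_k\|_*^2,\qquad\|\delta_k\|_*^2\le C_2\,\mathrm{KL}(\phi^*\|\phi_k)\le C_3\Pi_k.$$

If $\alpha=\beta$, then $J=\alpha I$ on $U$, and $\delta_k=\Pi_k\delta_0$ exactly. Otherwise $1-\alpha\eta_k\ge1-\alpha/\beta>0$. Self-adjointness gives $\|I-\eta_kJ(\phi^*)\|_*\le1-\alpha\eta_k$, so
$$\|\delta_{k+1}\|_*\le(1-\alpha\eta_k)\big(1+C_4\eta_k\sqrt{\Pi_k}\big)\|\delta_k\|_*.$$
Since $\sqrt{\Pi_k}-\sqrt{\Pi_{k+1}}\ge\tfrac12\alpha\eta_k\sqrt{\Pi_k}$, we have $\sum_k\eta_k\sqrt{\Pi_k}\le2/\alpha$. Therefore
$$\|\delta_k\|_*\le e^{2C_4/\alpha}\,\Pi_k\|\delta_0\|_*.$$
The function-value bound follows from $L(\phi_k)-L(\phi^*)\le C_5\|\delta_k\|_*^2$ on the same compact set. ∎

### B.3 Proof of Theorem 6

Parts 1 and 3 follow from Theorem 2(2) and Theorem 5 with $U=\Omega$.

**A construction.** For parts 2 and 4, choose $\bar\phi\in\Omega$ and a unit score $f=f_v$ at $\bar\phi$. Put
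$$r=\varepsilon\operatorname{sign}\big((I-P_{\bar\phi})f^2\big),\qquad\rho'=\varepsilon\|(I-P_{\bar\phi})f^2\|_1.$$
By Definition 4, the supremum of $\rho'$ over these choices is $\rho$. For $t\in[0,1]$, define
$$G_t(m)=A^*(m)-t\,\mathbb E_{\mu^{-1}(m)}r.$$
For each $\theta\in\Omega$, the posterior proportional to $q_\theta e^{tr}$ lies in $\mathcal P_\varepsilon$ and has $\bar L=G_t-\langle\theta,\cdot\rangle+\text{const}$. By (2), it satisfies $v^\top K(\bar\phi)v=t\rho'$.

Consider two subsets of $[0,1]\times\mathcal M$:
$$\mathcal S=\{(t,m):m\text{ minimizes }G_t-\langle\nabla G_t(m),\cdot\rangle\text{ on }\mathcal M\},$$
$$\mathcal O=\{(t,m):\nabla G_t(m)\in\Omega\}.$$
The set $\mathcal S$ is relatively closed and contains $\{0\}\times\mathcal M$. The set $\mathcal O$ is relatively open. Since $|G_t-A^*|\le\varepsilon$, (F2) gives $\mathcal S\subset\mathcal O$.

**Part 2.** Choose $\bar\phi$ and $f$ so that $1-\eta+\eta\rho'>\lambda'$. As $\rho<1$, Theorem 2 shows that $G_1$ is convex. So $(1,\mu(\bar\phi))\in\mathcal S$, and $\theta=\nabla G_1(\mu(\bar\phi))$ lies in $\Omega$.

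For the posterior proportional to $q_\theta e^r$, the minimizer is $\phi^*=\bar\phi$. By the Rayleigh quotient at $v$, the matrix $J(\phi^*)$ has an eigenvalue at most $1-\rho'$. The spectral radius of $I-\eta J(\phi^*)$ therefore exceeds $\lambda'$.

Suppose the bound with $\lambda'$ held near $\phi^*$. Differentiating the $k$-step map at $\phi^*$ would give $\|(I-\eta J(\phi^*))^k\|\le C(\lambda')^k$ for all $k$. The spectral radius would then be at most $\lambda'$, a contradiction.

**Part 4.** Choose $\bar\phi$ and $f$ so that $\rho'>1$. By Theorem 1, the Hessian of $G_1$ at $\mu(\bar\phi)$ has a negative direction. Hence $G_1$ does not lie above all its tangent planes, and $\mathcal S\ne[0,1]\times\mathcal M$.

The space $[0,1]\times\mathcal M$ is connected, so its nonempty proper closed subset $\mathcal S$ is not open. Thus there is a point $(t,m)\in\mathcal O\setminus\mathcal S$. Put $\theta=\nabla G_t(m)\in\Omega$. For the posterior proportional to $q_\theta e^{tr}$, the point $\mu^{-1}(m)$ is stationary and is not a global minimizer. ∎

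### B.4 Proof of Theorem 7

**Convergence.** Here $\Omega=\mathbb R^d$. By (4), $R(\phi)$ lies in the convex hull of the finitely many slope vectors of the interpolants $I_B\ell$. Since $\phi_{k+1}=(1-\eta)\phi_k+\eta R(\phi_k)$ and $\eta<1$, the iterates remain in a compact convex set.

On that set $H$ is bounded above and below. By Theorem 2(2) and Lemma 1, there is $a>0$ such that
$$L(\phi_k)-L(\phi_{k+1})\ge a\|\phi_{k+1}-\phi_k\|^2,\qquad\|\phi_{k+1}-\phi_k\|\ge a\|\nabla L(\phi_k)\|.\tag{13}$$
For a real analytic function on $\mathbb R^d$, every bounded sequence satisfying (13) converges (Absil et al., 2005, Theorem 3.2). By (13), the limit $\phi_\infty$ is stationary.

**Geometric rate.** Adding $\langle\theta,T\rangle$ to $\ell$ replaces $g$ by $g-\theta$. By the theorems of Sard and Fubini, for almost every $\ell$ the matrix $J$ is invertible at every zero of $g$. Fix such an $\ell$. Then $\nabla^2L(\phi_\infty)=HJ$ is invertible, so near $\phi_\infty$
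$$\|\nabla L(\phi)\|^2\ge a_1\|\phi-\phi_\infty\|^2\ge a_2|L(\phi)-L(\phi_\infty)|$$
for some $a_1,a_2>0$. Together with (13), this shows that the nonnegative sequence $L(\phi_k)-L(\phi_\infty)$ decays geometrically. The same inequalities bound $\|\phi_k-\phi_\infty\|^2$ by a multiple of that sequence.

**Local minimality.** A nondegenerate stationary point that is not a strict local minimizer has a negative eigenvalue of $J$. The Jacobian $I-\eta J$ of the NGD map then has an eigenvalue greater than one. This Jacobian is invertible everywhere, because $\eta<1/(1+\gamma\varepsilon(p))$. For a $C^1$ map with everywhere invertible Jacobian, the initial points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019, Theorem 2). This proves the last claim. ∎
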